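# Decomposing a Transducer into Arbitrarily Many Recoverable Simplex ISL₂ Functions Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Jardine (2026) recover two simplex Input Strictly Local (ISL₂) functions, and their order, from a transducer for their composition. They propose extending this to any number of functions. We show that if functions may be reused, and each must be recoverable from the whole composition, then no algorithm can decide whether a decomposition exists. This holds over one fixed alphabet, for length-preserving ISL targets, and even when the components must come from one fixed, known list of one-symbol substitutions. Consequently, no computable function of the size of the transducer bounds the length of a shortest such decomposition. We also give a condition that restores decidability: the components are one-symbol substitutions, and every two of them are recoverable from their own compositions in both orders.

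## 1 Introduction

A learner who observes only the combined effect of several phonological processes must work out what the processes are and how they are ordered. The combined map can be learned. Many interactions, including opaque ones, yield ISL functions (Chandlee, 2014; Chandlee et al., 2018), and OSTIA identifies every total subsequential function (Oncina et al., 1993).

Taking the map apart is a separate problem. Hua and Jardine (2021) treat a homomorphism composed with one simplex ISL₂ function, that is, a process with one target and a one-symbol left environment. Wang and Jardine (2026) treat two simplex ISL₂ functions, each assumed to be *recoverable*: its effect can be seen in isolation on some input. They ask about arbitrarily many functions, and suggest that a narrow notion of an individual process is what lets a learner separate them.

We study cascades in which a process may occur more than once, as in the schematic example (1). A fixed alphabet has only finitely many one-symbol substitutions, so any sufficiently long cascade of them has repetitions.

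(1) Two applications of the spreading rule L → H / H \_

  /HLLL/ → HHLL → [HHHL]

Our main result is that it is undecidable whether a given ISL function is computed by a cascade of simplex ISL₂ functions, each recoverable from it (Theorem 1). Telling the learner the processes does not help. Our second result shows that the form of the recoverability assumption matters. For cascades of substitutions in which every *pair* is recoverable in both orders, the problem is decidable (Theorem 2).

The closest undecidability results concern more complex generators. Nilpotency of one-dimensional cellular automata is undecidable (Kari, 1992), and Gillibert (2014, Corollary 3.14) adapts that construction to the question of whether one letter-to-letter transducer is a power of another. The group $F_2\times F_2$ has subgroups with undecidable membership (Mihailova, 1958), a fact used for automaton groups by Šunić and Ventura (2012). This group acts faithfully by cellular automata (Kim and Roush, 1990; see Salo, 2020, for one-sided constructions). In phonology, Ristad (1990) proves undecidability of generation and recognition for a far more powerful rule formalism.

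These results do not settle the simplex case. A cellular automaton can be simulated by a sequence of simplex steps, but a decomposition is then free to skip, repeat and reorder the steps. We use Mihailova's theorem as the source of undecidability. Our contribution is a set of substitutions that enforce their own order, while keeping the composed function predictable on every input and every rule recoverable.

Sections 2 and 3 give the definitions. Section 4 presents the construction and Section 5 proves it correct. Section 6 adds recoverability and proves Theorem 1. Section 7 proves Theorem 2, and Section 8 concludes.

## 2 Preliminaries

We write $\lambda$ for the empty string, and $\mathrm{suff}_k(x)$ for the last $k$ symbols of $x$, or all of $x$ if $|x|<k$. Subsequential finite-state transducers (SFSTs) can be effectively composed, tested for equivalence, and put into canonical (minimal onward) form (Sakarovitch, 2009). A total subsequential function is ISL$_k$ iff the state that its canonical SFST reaches on $x$ depends only on $\mathrm{suff}_{k-1}(x)$. It is ISL iff it is ISL$_k$ for some $k$.

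A *ring* is a nonempty string whose last position is regarded as the predecessor of its first.

Let $F_2$ be the free group of rank two. We use the following theorem.

**Fact** (Mihailova, 1958). There is a finitely generated subgroup $H\le F_2\times F_2$ such that it is undecidable whether a given product of generators of $F_2\times F_2$ and their inverses lies in $H$.

## 3 Function Classes

Following Wang and Jardine, we specify a simplex function by its environment, target and output.

**Definition 1** (Simplex ISL₂ function). A *simplex ISL₂ function* over $\Sigma$ has an environment $e\in\Sigma\cup\{\lambda\}$, a target $\tau\in\Sigma$, and an output string different from $\tau$. It simultaneously replaces by that string every $\tau$ that immediately follows $e$ in the input, or the initial $\tau$ if $e=\lambda$.

If $e\in\Sigma$ and the output is a single symbol $\sigma$, we call the function a *substitution*, or *rule*, and write it $[\tau\to\sigma/e]$. Its *site* is the string $e\tau$.

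A *cascade* is a finite sequence of simplex ISL₂ functions, applied from left to right. Repetitions are allowed. We use the same name for a cascade and the function it computes.

**Remark 1.** A cascade of $m$ substitutions preserves length, prefixes and the first symbol. Its output at a position depends only on the input at that position and the $m$ preceding ones, so it is ISL$_{m+1}$. Substitutions also act on rings, and the image of a ring $y$ is the last $|y|$ symbols of the image of the string $y^{m+1}$. Hence two cascades of substitutions that agree on all strings agree on all rings.

**Definition 2** (Recoverable). A function $r$ is *recoverable from* $h$ iff $r(x)=h(x)\neq x$ for some $x$.

1. A *recoverable decomposition* of $h$ is a cascade that computes $h$ and whose members are all recoverable from $h$.
2. A set of functions is *pairwise recoverable* iff any two distinct members $r,r'$ are both recoverable from $r'\circ r$ and from $r\circ r'$.

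The first notion extends Definition 3 of Wang and Jardine, and the second extends the standing assumption that follows it. They leave the condition $h(x)\ne x$ implicit. Their Example 4 requires it, since otherwise $x=\lambda$ is always a witness.

**Example 1.** The chain shift $[b\to c/e]\,[a\to b/e]$ is a recoverable decomposition, with witnesses $eb$ and $ea$. Its rules are not pairwise recoverable, because in the other order the change from $a$ to $b$ never surfaces.

**Lemma 1.** A set of substitutions is pairwise recoverable iff both of the following hold:

- (P1) Distinct members have distinct sites.
- (P2) If $[\tau\to\sigma/e]$ is a member, then $e\sigma$ is not the site of a member.

*Proof.* If both hold, the site of each rule is a witness for it. Conversely, let $r=[\tau\to\sigma/e]$, and let $x$ contain $e\tau$. At the leftmost occurrence, $r(x)$ has $e\sigma$. If $r'\neq r$ has site $e\tau$, then $r'(r(x))$ has $\sigma$ there and $r'(x)$ does not, so $r'$ is not recoverable from $r'\circ r$. If $r'$ has site $e\sigma$, then $r'(r(x))\neq r(x)$, so $r$ is not recoverable from $r'\circ r$. □

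## 4 Construction

The construction has two parts. *Data rules*, applied in the intended order, carry out group operations on strings. A *control ring* contains copies of the sites of the data rules, so that a data rule applied out of order leaves a permanent mark on it.

### 4.1 Data rules

Let $W$ be the group generated by $g_1,\dots,g_6$ subject to $g_k^2=1$, and $g_kg_l=g_lg_k$ for $k\le3<l$. It is the direct product of two copies of $\mathbb Z_2*\mathbb Z_2*\mathbb Z_2$, one for each of the *triples* $\{1,2,3\}$ and $\{4,5,6\}$.

The words $g_1g_2$, $g_2g_3$, $g_4g_5$, $g_5g_6$ generate a copy of $F_2\times F_2$. Let $U'$ consist of these four words and their reversals. Let $U$ be a finite set of nonempty words of even length that generate $H$ as a monoid.

A *data symbol* has the form $(j,b,p)$, with *color* $j\in\{1,\dots,6\}$, *bit* $b\in\mathbb Z_2$ and *phase* $p\in\mathbb Z_2$. A string or ring of data symbols is *proper of phase $p$* if all its symbols have phase $p$ and adjacent symbols have different colors.

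Let $g_k$ act on data strings and rings as follows. It flips the bit of a symbol of color $j$ exactly when $j\neq k$, the colors $j$ and $k$ are in the same triple, and the predecessor has color $k$ and bit 1. This map fixes all symbols of color $k$, so it is an involution. It reads and writes only bits within one triple, so maps from different triples commute. We obtain an action of $W$, with words applied from left to right.

The next proof passes a signal along the string, in the manner of the free-product embedding of Boyle et al. (1988).

**Lemma 2.** Only the identity of $W$ fixes every proper ring of phase 0.

*Proof.* A nonidentity element has a nontrivial component in one factor, say the reduced word $g_{k_1}\cdots g_{k_m}$. Choose $k_{m+1}\ne k_m$ in the same triple and $l$ in the other. Take the ring with colors $k_1,\dots,k_{m+1},l$ and bits $1,0,\dots,0$. By induction, after $g_{k_1}\cdots g_{k_i}$, position $i+1$ has bit 1 and all later positions have bit 0. So position $m+1$ ends with bit 1. The other factor does not affect this bit. □

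We implement the generators by substitutions, using phases as time stamps as in the simulation of synchronous by asynchronous automata (Nakamura, 1974).

**Definition 3** (Round). The *round* $\rho(k,p)$ is a cascade with stages $j=1,\dots,6$. Stage $j$ lists, in some fixed order, the rules
$$[(j,b,p)\to(j,\,b+\varepsilon c,\,p+1)\;/\;(i,c,p')]\qquad(i\ne j;\ b,c\in\mathbb Z_2).$$
Here $p'=p+1$ if $i<j$, and $p'=p$ otherwise. Also $\varepsilon=1$ if $i=k$ and $j$ is in the triple of $k$, and $\varepsilon=0$ otherwise. The rules that occur in rounds are the *data rules*.

**Lemma 3.** On a proper ring of phase $p$, the round $\rho(k,p)$ applies $g_k$ and changes the phase to $p+1$. If $[\tau\to\sigma/e]$ is a data rule, then $e\sigma$ is not the site of a data rule, and the rule leaves no occurrence of $e\tau$.

*Proof.* By induction on $j$, a symbol of color $i\neq j$ has phase $p'$ throughout stage $j$. So each symbol of color $j$ is rewritten exactly once in that stage. Bits of color $k$ do not change during the round, which gives the first claim.

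In a data rule, the environment and the color of the target determine the phase of the target. The output has the same color and the other phase, so $e\sigma$ is not a site. Finally, $\sigma\notin\{e,\tau\}$, so the rule creates no new $e\tau$. □

For a word $u=g_{k_1}\cdots g_{k_m}$ of even length, put $\rho(u)=\rho(k_1,0)\rho(k_2,1)\rho(k_3,0)\cdots\rho(k_m,1)$. This cascade acts as $u$ on proper rings of phase 0.

### 4.2 Control rules

A directed path *spells* a sequence $d_1,\dots,d_m$ of data rules if it has $2m+1$ interior vertices, the $2i$-th of which *carries* $d_i$. No other vertex carries a rule.

The *control graph* has four distinguished vertices $s,t,o,q$ and the following paths, all with new interior vertices:

- a path from $s$ to $t$ spelling $\rho(1,1)$, and an arc $t\to o$;
- for each $u\in U$, a path from $o$ to $o$ spelling $\rho(u)$;
- an arc $o\to q$, and for each $u\in U'$ a path from $q$ to $o$ spelling $\rho(u)$.

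The vertex $s$ *watches* those sites of data rules whose two symbols have phase 1. The vertex $t$ watches those whose two symbols have phase 0. Every other vertex watches the sites of all data rules.

**Definition 4** (Rows). Number the pairs $(v,e\tau)$ such that $v$ watches $e\tau$ from 1 to $n$, and let $P=6n+1$. Among *cells* $1,\dots,P$, the $j$-th pair has a *left sensor*, consisting of cells $3j-1$ and $3j$, and a *right sensor*, consisting of cells $3(n+j)-1$ and $3(n+j)$.

The *row* of a vertex $v$ is the string $v_1\cdots v_P$ that has $e\tau$ in both sensors of each pair $(v,e\tau)$. Each remaining cell holds a new *private* symbol, used in no other cell or row.

The *exit row* $\hat v_1\cdots\hat v_P$ is the image of the row under the rule that $v$ carries. If $v$ carries none, it is the row itself.

**Remark 2.** Cells congruent to 1 modulo 3, including 1 and $P$, are private in every row. Each cell holds a data symbol in at most one row. If $v\neq w$ and $w_{i-1}$ is a data symbol, then $v_{i-1}$ and $v_i$ are both private.

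Let $\Sigma$ consist of the data symbols, the private symbols, and one more symbol $\bot$. Let $S^+$ consist of the data rules and the following rules:

- *Erasers*: $[\tau\to\bot/e]$ for all $e,\tau\in\Sigma$ with $\tau\ne\bot$.
- *Edge rules*: $[(j,b,p)\to(j,b,p+1)/\bot]$ for every data symbol.
- *Sweep rules*, for each arc $v\to w$. Step 1 consists of the rules $[v_1\to w_1/e]$ for all $e\in\Sigma$ except the symbols $a_P$ of vertices $a\neq v$. For $2\le i\le P$, step $i$ is the single rule $[\hat v_i\to w_i/w_{i-1}]$.

Put
$$S=S^+\setminus\{[o_1\to q_1/o_P]\}.$$

No rule has target $\bot$. By Remark 2, the site of every sweep rule contains a private symbol. On a ring, the sweep rules pass a single turn from cell to cell, as in the token ring of Dijkstra (1974).

### 4.3 Target cascades

The *sweep* of an arc $v\to w$ applies its steps $1,\dots,P$ in order, beginning with the rule $[v_1\to w_1/v_1]$. That rule leaves no factor $v_1v_1$. Hence step 1 rewrites every noninitial $v_1$ whose predecessor is not one of the excluded symbols.

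The *move* along $v\to w$ is the sweep, preceded, if $v$ carries a rule $d$, by $d$ and then the edge rule with the same target as $d$. For $u\in U$, let $L(u)$ be the cascade of moves along the path for $u$. For $u\in U'$, let $L'(u)$ be the move along $o\to q$ followed by the moves along the path for $u$.

Arbitrary inputs must first be put into a standard form. Let $A$ consist of $\bot$, the data symbols of phase 0, and the private symbols of $t$. To *clear* $\tau$ is to apply all erasers with target $\tau$, the one with environment $\bot$ last. This removes every noninitial $\tau$. We read the index $P+1$ as 1.

**Definition 5** (Initial cascade). The cascade $I$ has the following parts.

1. Apply all erasers with environment in $A$.
2. Make the moves along the path from $s$ to $t$.
3. Apply all erasers with environment outside $A$.
4. Clear each symbol outside $A$.
5. For each private $t_i$, apply the erasers with environment $t_i$ and target outside $\{t_1,t_{i+1}\}$.
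6. For $i=2,\dots,P$ in order, if $t_{i-1}$ and $t_i$ are both private, apply the erasers with target $t_i$ and environment other than $t_{i-1}$, the one with environment $\bot$ last.
7. Apply the sweep of $t\to o$.
8. Clear each private symbol of $t$.
9. For each private $o_i$, apply the erasers with environment $o_i$ and target outside $\{o_1,o_{i+1}\}$. Then apply the erasers whose environment and target are data symbols of the same color.

For a product $g=u_1\cdots u_m$ of words in $U'$, define
$$K_g=I\,L'(u_1)\cdots L'(u_m).$$

## 5 Correctness

We show that a cascade over $S$ computes $K_g$ iff $g\in H$.

### 5.1 Behavior on strings

A *data block* is a string $\bot z$ with $z$ proper of phase 0, possibly empty. A *control block* is a nonempty prefix of the row of $o$. A string is *clean* if everything after its first symbol is a concatenation of blocks, the first of which, if there is one, is a data block.

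**Lemma 4.** For every $x\in\Sigma^*$, the string $I(x)$ is clean. If $x$ has a noninitial symbol other than $\bot$, then $I$ turns the leftmost such symbol into $\bot$.

*Proof.* Assume $|x|\geq2$. The first symbol never changes, so the second is $\bot$ after part 1 or part 3. Part 1 also erases every symbol that follows $\bot$ in $x$. This proves the second claim. From part 4 on, the first symbol affects nothing, and we ignore it.

Let $y$ be the string after part 6. Its symbols lie in $A$. Since erasers write only $\bot$, it has two further properties:

(a) Each private $t_i$ is followed by $t_{i+1}$, by $t_1$, by $\bot$, or by nothing.

(b) If $i\geq 2$ and $t_{i-1},t_i$ are both private, each $t_i$ is preceded by $t_{i-1}$.

At each occurrence of $t_1$ in $y$, take the longest factor that starts there and is a prefix of the row of $t$. Call these factors *candidates*. They are disjoint, since $t_1$ occurs only once in the row.

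We claim that step $i$ of part 7 changes exactly the $i$-th positions of the candidates. For $i=1$ this holds because no excluded environment lies in $A$. For $i>1$, induction shows that step $i$ applies at those positions. Suppose conversely that it applies at position $j$. Then $j-1$ is the $(i-1)$-th position of a candidate, for one of two reasons:

- If $o_{i-1}$ is private, it does not occur in $y$, so step $i-1$ wrote it.
- If $o_{i-1}$ is a data symbol, then $t_{i-1}$ and $t_i$ are private. The sweep does not write $t_i$, so $y_j=t_i$, and $y_{j-1}=t_{i-1}$ by (b). Only step $i-1$ can have changed that symbol.

If an earlier step had changed position $j$, then $j$ would begin another candidate and would hold $o_1\neq t_i$. So $y_j=t_i$, and by maximality $j$ is the $i$-th position of the same candidate. This proves the claim.

Thus part 7 turns the candidates into control blocks and changes nothing else. Parts 8 and 9 do not alter these blocks. After part 8, every symbol outside them is $\bot$ or a data symbol of phase 0.

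Consider a position that follows a control block of length $i$ and does not begin another one. If $t_i$ is private, this position holds $\bot$, by (a) and maximality. Otherwise $o_i$ and $o_{i+1}$ are private, and part 9 erases any data symbol there. So after part 9, each maximal run of data symbols outside the control blocks follows $\bot$ and is proper. □

**Lemma 5.** On a clean string, $L(u)$ and $L'(u)$ replace each data block $\bot z$ by $\bot\,u(z)$ and change nothing else. Consequently, if $g\in H$, a cascade over $S$ computes $K_g$.

*Proof.* We show by induction along the walk that, on reaching a vertex $v$, each control block has become the prefix of the row of $v$ of the same length, and each data block is still $\bot$ followed by data symbols.

Consider the move along $v\to w$. No block begins with a data symbol, so the rule carried by $v$, if any, acts within blocks. It turns prefixes of the row of $v$ into prefixes of the exit row. The edge rule can affect only the first data symbol of a data block.

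Step 1 of the sweep rewrites the first symbol of each control block. Now consider step $i>1$. If its target is private, that symbol occurs only at $i$-th positions of control blocks. Otherwise its environment is private and occurs only at $(i-1)$-th positions, and a data symbol following it lies in the same block. So step $i$ rewrites exactly the $i$-th positions of the control blocks. This completes the induction.

The data blocks therefore undergo only the rounds of $\rho(u)$ and the accompanying edge rules. In each round, the first data symbol of a block keeps its bit and changes phase during the stage of its color. The other symbols behave as in Lemma 3. So $z$ becomes $u(z)$.

If $g\in H$, then $g$ equals in $W$ a product $u_1\cdots u_l$ of words in $U$. By Lemma 4 and the first claim, $I\,L(u_1)\cdots L(u_l)$ computes $K_g$. It uses only rules of $S$. □

### 5.2 Behavior on rings

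In a ring of length $P$, cell $j$ *belongs to* $v$ if it holds $v_j$, or if it is the second cell of a sensor of $v$ and holds any data symbol. By Remark 2, a cell belongs to at most one vertex. A sensor of $v$ is *armed* if both its cells belong to $v$.

For an arc $v\to w$ and $0\le i<P$, the ring is in *state* $(v,w,i)$ if cells $1,\dots,i$ belong to $w$ and the rest belong to $v$. When $i=0$, the choice of $w$ is immaterial.

**Lemma 6.** Let a ring be in state $(v,w,i)$.

1. A data rule can change only second cells of armed sensors.
2. A sweep rule can change only cell $i+1$. If $i>0$, the rule must be step $i+1$ of $v\to w$. If $i=0$, it must be $[v_1\to b_1/v_P]$ for some arc $v\to b$.

*Proof.* Two adjacent cells holding data symbols form an armed sensor, which gives (1).

Suppose step $j\ge2$ of an arc $a\to b$ applies. Its site contains a private symbol, so it applies at cell $j$. Cell $j-1$ then belongs to $b$, and cell $j$ belongs to $a\neq b$. Hence $j=i+1$ and $(a,b)=(v,w)$.

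A rule of step 1 of $a\to b$ can apply only at cell 1, whose predecessor holds $v_P$. The exclusion in step 1 forces $a=v$. So cell 1 belongs to $v$, and $i=0$. □

**Lemma 7.** On rings, $K_g$ takes the row of $s$ to the row of $o$. It acts on proper rings of phase 1 as $\rho(1,1)$ followed by $g$.

*Proof.* By Lemma 6, the move along $v\to w$ takes the row of $v$ to the row of $w$. On a ring of data symbols, only the data rule of a move can have an effect.

The erasers of $I$ change none of these rings. The row of $s$ and the proper rings of phase 1 contain no symbol of $A$. The row of $t$ and the proper rings of phase 0 contain no site used in parts 3–6. The row of $o$ and the proper rings of phase 0 contain no site used in parts 8 and 9. □

**Lemma 8.** If a cascade $C$ over $S$ computes $K_g$, then $g\in H$.

*Proof.* By Remark 1, $C$ acts on rings as in Lemma 7. Follow its action on the row of $s$. No eraser changes this ring, since $\bot$ is permanent. Hence no edge rule changes it either. By Lemma 6, the ring is always in some state $(v,w,i)$.

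Call $v$ *current* if $i\le3n$, and call $w$ current otherwise. The successive current vertices form a walk from $s$ to $o$. The walk avoids $o\to q$, because $[o_1\to q_1/o_P]\notin S$. At every moment, either all left sensors or all right sensors of the current vertex are armed.

By Lemma 3, once a data rule has changed the second cell of a sensor of $v$, no data rule changes that cell again before a sweep rule does. A sweep rule can change it only if it agrees with the exit row of $v$.

*Claim 1. While $v$ is current, $C$ applies no data rule whose site $e\tau$ is watched by $v$, unless $v$ carries a rule with that site.*

Otherwise, just after the application, an armed sensor of $(v,e\tau)$ has in its second cell a data symbol other than $\tau$. The exit row has $\tau$ there, so the cell never changes again. But the row of $o$ has either $\tau$ or a private symbol in that cell, a contradiction.

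*Claim 2. During each visit to a vertex $v$ that carries $d=[\tau\to\sigma/e]$, some data rule is applied, and the first one is $d$.*

The preceding vertex watches all sites and carries no rule. By Claim 1, no data rule is applied while it is current. The left sensor of $(v,e\tau)$ is written during that time, so it holds $e\tau$ when $v$ becomes current.

The walk continues past $v$, so the second cell of this sensor is swept while $v$ is current, and it must hold $\sigma$ by then. Thus a data rule is applied during the visit while the sensor is still armed. The first data rule of the visit has site $e\tau$ by Claim 1. It therefore changes the sensor, and no later data rule alters the result. Its output must be $\sigma$, which proves the claim.

Now follow the same cascade on a proper ring of phase 1. The final ring contains no $\bot$, so only data rules can change it. We consider each kind of visit in the walk.

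- At $s$, the ring has phase 1, so $s$ watches every site in it. By Claim 1, the ring does not change.
- At a vertex carrying $d$, the rule $d$ is applied first. Any further data rules have the same site, and have no effect by Lemma 3.
- At a vertex that carries no rule and watches all sites, no data rule is applied.
- At $t$, the preceding cases show that the ring has undergone exactly $\rho(1,1)$. So it has phase 0, and by Claim 1 it does not change.

Therefore $C$ acts as $\rho(1,1)$ followed by a product $g'$ of words in $U$. The walk, and hence $g'$, does not depend on the data ring. Since $\rho(1,1)$ maps the proper rings of phase 1 onto those of phase 0, Lemmas 2 and 7 give $g=g'\in H$. □

## 6 Recoverability and Undecidability

We now enlarge the alphabet so that all rules of $S$ become recoverable, and no other function that affects $\Sigma^*$ does. Call the symbols of $\Sigma$ *old*.

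For $c\in\{0,1\}$, add new symbols $\mu_c,\nu_c,\nu'_c$ and the rules
$$\mathrm{open}_c=[\nu_c\to\nu'_c/\mu_c],\qquad \mathrm{close}_c=[\nu'_c\to\nu_c/\mu_c].$$
For each $r=[\tau\to\sigma/e]$ in $S\cup\{\mathrm{open}_0,\mathrm{open}_1\}$, let $c=1$ if $r=\mathrm{open}_0$, and $c=0$ otherwise. Add new symbols $\kappa_r,\kappa'_r,\theta_r$ and five rules:

| Type | Rule |
|---|---|
| 1 | $[\kappa_r\to\kappa'_r/\nu'_c]$ |
| 2 | $[e\to\theta_r/\kappa'_r]$ |
| 3 | $[\tau\to\sigma/\theta_r]$ |
| 4 | $[\kappa'_r\to\kappa_r/\nu_c]$ |
| 5 | $[\theta_r\to e/\kappa_r]$ |

Let $\Gamma$ be the enlarged alphabet, and let $R$ consist of $S$ and the added rules. The cascade Pre applies, in order, the open rules, all rules of type 1, of type 2 and of type 3, the close rules, and all rules of type 4. The cascade Post applies all rules of type 5. Define, on $\Gamma^*$,
$$h_g=\mathrm{Pre}\;K_g\;\mathrm{Post}.$$

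Every added rule has a new environment, so $h_g$ agrees with $K_g$ on $\Sigma^*$. A cascade over $S^+$ acts on a string in $\Gamma^*$ by acting separately on each maximal factor of old symbols.

**Lemma 9.** Every member of $R$ is recoverable from $h_g$.

*Proof.* For $r=[\tau\to\sigma/e]$ in $S\cup\{\mathrm{open}_0,\mathrm{open}_1\}$, take $x=\mu_c\nu_c\kappa_r\,e\tau$. After the rules of type 3, this string is $\mu_c\nu'_c\kappa'_r\theta_r\sigma$. After Pre it is $\mu_c\nu_c\kappa_r\theta_r\sigma$, which $K_g$ fixes. Post then gives $\mu_c\nu_c\kappa_r\,e\sigma$. This equals $r(x)$, since $r\neq\mathrm{open}_c$.

For any other rule of $R$, take its site as $x$. The first symbol of $x$ never changes. No earlier rule with that environment has the same target, and no later one has the rule's output as its target. □

**Lemma 10.** A simplex ISL₂ function over $\Gamma$ that is recoverable from $h_g$ either belongs to $S$ or is the identity on $\Sigma^*$.

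*Proof.* Let $r(x)=h_g(x)\ne x$. Since $h_g$ preserves length and the first symbol, $r$ is a substitution $[\tau\to\sigma/e]$. If $e$ or $\tau$ is new, $r$ is the identity on $\Sigma^*$. Suppose both are old, and choose an occurrence of $e\tau$ at positions $i-1,i$ of $x$.

First suppose Pre changes position $i$. Then position $i-1$ must have acquired a new symbol. Only rules of type 2 turn old symbols into new ones, and no earlier rule changes an old symbol. So $e$ became $\theta_{r'}$ for a rule $r'$ with environment $e$, and $r'\in S$ because $e$ is old. Position $i$ was then changed by the type 3 rule of $r'$, and nothing changes it afterward. Thus $r=r'$.

Now suppose Pre does not change position $i$. Post has only new targets, so $K_g$ changes it. Consider the maximal old factor containing position $i$ after Pre. By Lemma 4, $K_g$ turns some noninitial position $j$ of this factor from a symbol other than $\bot$ into $\bot$. Pre never turns a new symbol into an old one, so position $j-1$ was old throughout Pre, and Pre did not change position $j$. Hence $r(x)=h_g(x)$ has $\bot$ at position $j$, while $x$ does not. So $\sigma=\bot$, and $r$ is an eraser in $S$. □

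**Theorem 1.** There are a finite alphabet $\Gamma$ and a finite set $R$ of substitutions over $\Gamma$ for which both of the following are undecidable, given the canonical SFST of a length-preserving ISL function $h$ on $\Gamma^*$:

1. whether $h$ has a recoverable decomposition into any number of simplex ISL₂ functions;
2. whether $h$ is computed by a cascade over $R$.

In both problems, functions may be repeated. Both remain undecidable under the promise that $h$ is a composition of substitutions and that every member of $R$ is recoverable from $h$.

*Proof.* The canonical SFST of $h_g$ is computable from $g$, and $h_g$ satisfies the promise by Lemma 9. We show that both questions have answer yes iff $g\in H$.

If $g\in H$, Lemma 5 gives a cascade $C$ over $S$ that computes $K_g$ on $\Sigma^*$, and therefore on $\Gamma^*$. Then $\mathrm{Pre}\;C\;\mathrm{Post}$ is a cascade over $R$ that computes $h_g$.

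Any cascade over $R$ that computes $h_g$ is a recoverable decomposition, by Lemma 9.

Finally, take a recoverable decomposition of $h_g$ and delete the members outside $S$. By Lemma 10, the result computes $K_g$ on $\Sigma^*$. So $g\in H$ by Lemma 8. Mihailova's theorem completes the proof. □

**Corollary 1.** Among length-preserving ISL functions over $\Gamma$ that have a recoverable decomposition, no computable function of the size of the canonical SFST bounds the length of the shortest one.

*Proof.* Given such a bound, we could decide whether $g\in H$ by comparing $K_g$ with every cascade over $S$ whose length is within the bound for $h_g$. □

Wang and Jardine's Lemmas 4 and 6 state that a characteristic sample for OSTIA suffices for decomposition, and that the learner runs in polynomial time. These statements cannot both extend to arbitrary recoverable decompositions. OSTIA has characteristic samples of size polynomial in the transducer (Oncina et al., 1993; de la Higuera, 2010). A learner with both properties would thus output decompositions of polynomial length, contrary to Corollary 1.

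## 7 Pairwise Recoverable Cascades

In this section $\Sigma$ is any alphabet and $R$ is a pairwise recoverable set of substitutions, so (P1) and (P2) hold. Let $C=r_1\cdots r_m$ be a cascade over $R$ that computes an ISL$_k$ function $h$, where $k\ge2$. The last symbol of $h(x)$ depends only on $\mathrm{suff}_k(x)$. We show that $C$ can be shortened if it is long enough.

### 7.1 Chains and walls

A *run* is the application of a subsequence of $C$ to a string, and *time* counts the rules applied. A *change* is the rewriting of one position. We carry out simultaneous changes one at a time from right to left, which does not affect the result.

Position $j$ is *active* if positions $j-1,j$ hold the site of a rule in $R$. A change at $j$ is *quiet* if $j+1$ is not active just before it. The *parent* of a change at $j$ is the latest earlier change at $j-1$, if there is one. It occurs at a strictly earlier time. A *chain* is a sequence of changes, each the parent of the next.

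**Remark 3.** By (P2), a position that has just changed stays inactive until its predecessor changes. So the changes at $j$ divide the run into intervals, in each of which $j+1$ changes at most once. If it does change, the change at $j$ that ends the interval is quiet. In particular, a change has at most one child, and a position has at most one parentless change. Also, a change made by a rule $r$ occurs at the first application of $r$ after the time of its parent, or after time 0 if it has none.

**Lemma 11.** No run has a chain of $k$ changes whose first $k-1$ members are quiet.

*Proof.* Suppose it does, and let the $i$-th change use the rule $[a_i\to b_i/b_{i-1}]$. For $i<k$, the next position holds $a_{i+1}$ just before the $i$-th change. So quietness says that $a_ia_{i+1}$ is not a site, and $h$ fixes $a_1\cdots a_k$.

Now apply $C$ to $b_0a_1\cdots a_k$. By (P1) and (P2), the only rule that can change $b_0\cdots b_{i-1}a_i\cdots a_k$ is the $i$-th rule of the chain, and it changes only $a_i$. The rules of the chain form a subsequence of $C$, so the output ends in $b_k\neq a_k$. This contradicts the assumption that $h$ is ISL$_k$. □

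**Lemma 12.** In every run, each position changes at most $2k$ times.

*Proof.* Suppose position $j$ has $c_j$ changes, of which $\ell_j$ are not quiet. Remark 3 gives $c_{j+1}\le c_j+1-\ell_j$. With $\ell=\ell_j+\dots+\ell_{j+k-2}$, it follows that
$$c_{j+k-1}\le c_j+(k-1)-\ell.$$

Trace each change at $j+k-1$ back through its ancestors toward position $j$. By Lemma 11, we meet either a parentless change at one of the positions $j+1,\dots,j+k-1$, or a change counted by $\ell$. Different starting changes have disjoint ancestries, so
$$c_{j+k-1}\le (k-1)+\ell.$$

Adding gives $c_{j+k-1}\le c_j/2+k-1$. Since $c_j\le j-1$ for all $j$, the lemma follows by induction. □

Put $M=2k^2$. A *wall* is a factor of length $M$ that contains no site. Walls play the role of blocking words in cellular automata (Kůrka, 1997).

**Lemma 13.** In every run:

1. Once a wall is present, its last position never changes again.
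2. After a chain of $2M+1$ changes ends at position $j$, positions $j-M,\dots,j-1$ form a wall for the rest of the run.

*Proof.* Consider $M$ consecutive positions. For each of them, let $E_i$ be the set of all changes at $i$ from some moment on, where the moment may depend on $i$. Suppose that, for every $i$ but the last, the first member of $E_i$ (if any) is quiet, and every member of $E_{i+1}$ has a parent in $E_i$.

Then $|E_{i+1}|\le|E_i|$. If $|E_{i+k-1}|=|E_i|>0$, the intervening parent maps are order-preserving bijections, and the first members form a chain forbidden by Lemma 11. So the size falls at least once every $k-1$ positions until it is zero. It starts at no more than $2k$, and $2k(k-1)<M$. Hence the last set is empty.

For (1), let $E_i$ contain the changes at $i$ after the wall is present. Each position of the wall other than the first is inactive until its predecessor changes, so the suppositions hold.

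For (2), let $E_i$ contain the changes at $i$ after the chain's change at $i$. Every change in the chain but the last has a child, so the suppositions follow from Remark 3. Apply the argument to each stretch of $M$ positions in the chain. It shows that positions $j-M,\dots,j-1$ keep the symbols that the chain wrote. By (P2), these symbols contain no site. □

### 7.2 Shortening a cascade

Put $N=(|R|+1)^{2M}$ and $L=N+M+1$, and write $C_t=r_1\cdots r_t$.

**Lemma 14.** Let $x$ and $x'$ have length at least $L$ and the same last $L$ symbols. Suppose that in both $C_t(x)$ and $C_t(x')$, the $L-1$ positions preceding the last contain no wall. Then $C_t(x)$ and $C_t(x')$ end in the same symbol.

*Proof.* Number the last $L$ positions $1,\dots,L$ in both runs. By Lemma 13(2), a change at a position $j>M$ and a time at most $t$ has an ancestry of at most $2M$ changes, counting itself. By Remark 3, the sequence of rules in that ancestry determines its time. So all such changes, in both runs together, occur at no more than $N$ different times.

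Suppose the runs differ at position $L$ at time $t$. Let $d_j$ be the first time they differ at position $j$. If $j>M$ and $d_j$ exists, then $d_j>0$, one run changes position $j$ at time $d_j$, and the runs already differ at $j-1$ at time $d_j-1$. So $d_{M+1}<\dots<d_L\le t$. These are $N+1$ times of the kind just counted, a contradiction. □

Define
$$B_t=\{(\mathrm{suff}_L(x),\ \mathrm{suff}_L(C_t(x))) : x\in\Sigma^*\}.$$

**Lemma 15.** If $s<t$ and $B_s=B_t$, then $C'=r_1\cdots r_s\,r_{t+1}\cdots r_m$ also computes $h$.

*Proof.* Fix a nonempty $x=x_1\cdots x_n$, and let $y=C_s(x)$. Since cascades of substitutions preserve prefixes, it suffices to show that $C'(x)$ and $h(x)$ end in the same symbol.

Say that a string $u$ *matches* $j$ if
$$\mathrm{suff}_L(u)=\mathrm{suff}_L(x_1\cdots x_j)\quad\text{and}\quad\mathrm{suff}_L(C_t(u))=\mathrm{suff}_L(y_1\cdots y_j).$$
Every $j\le n$ has a match, because $B_s=B_t$. Let $p\le n$ be the largest index such that $p<L$ or $\mathrm{suff}_L(y_1\cdots y_p)$ contains a wall. Choose $u$ matching $p$.

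We claim that $ux_{p+1}\cdots x_j$ matches $j$ for all $p\le j\le n$. Let $j>p$, so that $j\ge L$. Suppose $u'$ matches $j-1$, and choose any $u''$ matching $j$. The strings $u'x_j$ and $u''$ have the same last $L$ symbols. Their images under $C_t$ both have $y_{j-L+1}\cdots y_{j-1}$ before the last position, and this factor has no wall. By Lemma 14, $C_t(u'x_j)$ ends in $y_j$. So $u'x_j$ matches $j$, which proves the claim.

Put $x'=ux_{p+1}\cdots x_n$. If $p<L$, then $x'=x$ and $C_t(x)=y$, so $C'(x)=h(x)$.

Otherwise, $C_t(x')$ and $y$ have a common suffix that contains a wall. The run of $C$ on $x'$ and the run of $C'$ on $x$ both continue with $r_{t+1}\cdots r_m$. By Lemma 13(1), neither changes the last position of the wall, so they agree from that position rightward. Thus $C'(x)$ ends in the same symbol as $h(x')$. So does $h(x)$, since $x$ and $x'$ share their last $L\ge k$ symbols. □

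**Theorem 2.** It is decidable whether the function of a given SFST is computed by a cascade, with repetitions allowed, over some pairwise recoverable set of substitutions. The same holds when the pairwise recoverable set is given.

*Proof.* Let the canonical SFST have $n$ states. If such a cascade exists, the function is ISL by Remark 1. It is then ISL$_k$ for $k=n^2+1$. Otherwise, some string of length $n^2$ would take two states to two distinct states. A pair of states would repeat along this string, and pumping would give arbitrarily long strings with the same property, so the function would not be ISL.

There are at most $2^{(|\Sigma|^2+1)^L}$ possible sets $B_t$. By Lemma 15, a shortest cascade over $R$ has fewer rules than this. Lemma 1 lets us list the finitely many pairwise recoverable sets $R$. For each of them, or for the given one, we test every cascade within the bound for equivalence with the SFST. □

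## 8 Discussion and Conclusion

A narrow definition of an individual process is not enough to make decomposition solvable when processes may recur. In Theorem 1, every process rewrites one symbol after one symbol, comes from a known finite list, and can be observed in isolation. What fails is the step that is a short case analysis for two functions, namely deciding how the processes are to be sequenced.

Theorem 2 identifies what such an example requires. By Lemma 1, any set of substitutions for which sequencing is undecidable must contain two rules with the same environment that either compete for a target or form a chain shift. Feeding and bleeding through environments alone cannot produce undecidability.

The results have limits. The alphabet $\Gamma$ is large, and repetition is essential to the proof, since there are only finitely many repetition-free cascades of substitutions over an alphabet. Corollary 1 measures complexity by the size of the composed transducer. It does not exclude a learner whose data may grow with the length of the cascade. Finally, the bound behind Theorem 2 is far too large for practical use. We leave open the exact complexity of that problem, and whether it stays decidable when insertion, deletion or word-initial environments are allowed.

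## References

Mike Boyle, Douglas Lind, and Daniel Rudolph. 1988. The automorphism group of a shift of finite type. *Transactions of the American Mathematical Society*, 306:71–114.

Jane Chandlee. 2014. *Strictly Local Phonological Processes*. Ph.D. thesis, University of Delaware.

Jane Chandlee, Jeffrey Heinz, and Adam Jardine. 2018. Input Strictly Local opaque maps. *Phonology*, 35:171–205.

Colin de la Higuera. 2010. *Grammatical Inference: Learning Automata and Grammars*. Cambridge University Press.

Edsger W. Dijkstra. 1974. Self-stabilizing systems in spite of distributed control. *Communications of the ACM*, 17:643–644.

Pierre Gillibert. 2014. The finiteness problem for automaton semigroups is undecidable. *International Journal of Algebra and Computation*, 24:1–9. arXiv:1304.2295.

Wenyue Hua and Adam Jardine. 2021. Learning input strictly local functions from their composition. In *ICGI 15*, PMLR 153:47–65.

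Jarkko Kari. 1992. The nilpotency problem of one-dimensional cellular automata. *SIAM Journal on Computing*, 21:571–586.

Ki Hang Kim and Fred W. Roush. 1990. On the automorphism groups of subshifts. *Pure Mathematics and Applications, Series B*, 1:203–230.

Petr Kůrka. 1997. Languages, equicontinuity and attractors in cellular automata. *Ergodic Theory and Dynamical Systems*, 17:417–433.

K. A. Mihailova. 1958. The occurrence problem for direct products of groups. *Doklady Akademii Nauk SSSR*, 119:1103–1105.

Katsuhiko Nakamura. 1974. Asynchronous cellular automata and their computational ability. *Systems, Computers, Controls*, 5:58–66.

José Oncina, Pedro García, and Enrique Vidal. 1993. Learning subsequential transducers for pattern recognition interpretation tasks. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 15:448–458.

Eric Sven Ristad. 1990. Computational structure of generative phonology and its relation to language comprehension. In *Proceedings of ACL 28*.

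Jacques Sakarovitch. 2009. *Elements of Automata Theory*. Cambridge University Press.

Ville Salo. 2020. Graph and wreath products of cellular automata. arXiv:2012.10186.

Zoran Šunić and Enric Ventura. 2012. The conjugacy problem in automaton groups is not solvable. *Journal of Algebra*, 364:148–154.

Chenli Wang and Adam Jardine. 2026. Learning process interaction through simplex ISL transducers. In *Proceedings of the Society for Computation in Linguistics 2026*, pages 304–312.
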